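\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbG}{\mathbb G}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\sfk}{\mathsf k}
\newcommand{\sfm}{\mathsf m}
\newcommand{\sft}{\mathsf t}
\newcommand{\sfc}{\mathsf c}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\CEM}{\mathrm{CEM}}

\begin{document}
\title{Exact local minimax power for testing a hazard ratio when close matches are scarce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\
We test for a constant hazard ratio between $n_1$ treated patients and $n_0$ controls, with $d$ continuous confounders and right censoring. The log hazard is bounded and H\"older of order $\gamma\le1$ in the covariates, with a known constant. The covariate densities and the censoring laws satisfy bounds but need not be smooth in the covariates, and the bound on the treated density diverges slowly. We study the range $n_1\lesssim n_0\ll n_1^{d/(2\gamma)}$, where root-$n_1$ inference is impossible. There we find the exact local asymptotic minimax power among all tests. We construct one test that attains it and keeps its asymptotic level uniformly over the model. Its score is not of log-rank type, since it goes on using a matched pair after one member has died. Tests that remain valid under predictable hazards have strictly smaller local minimax power. For Lipschitz hazards and Euclidean distance, the pairwise log-rank test on cubic cells, with mesh of the optimal order, needs $n_0n_1$ to be at least $3.5$ times larger when $d=3$, and at least $(\pi e/3)^{d/2+o(d)}$ times larger for large $d$.

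\section{Introduction}

Suppose that $n_1$ patients who received a new therapy form a group $\bbG^1$, and that $n_0$ patients from a registry form a control group $\bbG^0$. Patient $i$ has a covariate $X^i\in\mathcal X=[0,1]^d$, a survival time $T^i$ and a censoring time $U^i$. We observe $X^i$ and, for $t\in[0,\tau]$,
\[
N^i_t=1_{\{T^i\le t,\ T^i\le U^i\}},\qquad
\dot N^i_t=1_{\{U^i\le t,\ U^i<T^i\}},\qquad
Y^i_t=1_{\{T^i\wedge U^i\ge t\}}.
\]
The groups may differ both in their covariates and in their censoring. The question is whether their hazards agree given the covariate.

In a randomized trial the optimal procedure is classical. The log-rank test is efficient against proportional hazards \citep{peto}, and the required sample size is explicit \citep{schoenfeld}. With continuous confounders some regularity is indispensable \citep{shah}. \citet{baba} assume that the hazard is Lipschitz in the covariate and combine the log-rank statistic with the coarsened exact matching (CEM) of \citet{iacus}. They prove asymptotic normality without a model for treatment assignment or censoring. Their sufficient conditions require $n_0\gg n_1^{d/2}$, and $n_1^{d/2}=10^8$ for $100$ treated patients and $8$ continuous covariates. This leaves open how much power a smaller registry can give, and whether coarsening and the log-rank score are then the right tools.

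Most related work concerns situations in which the bias is negligible. See \citet{abadie} and \citet{jin} for matching, and \citet{christgau} for doubly robust tests with counting processes. When the bias is not negligible, rates are known in several uncensored problems: see \citet{robins08,robins09}, who also use close pairs, and \citet{kim}. \citet{armstrong}, building on \citet{donoho}, obtain sharp bounds for average treatment effects with Gaussian outcomes, conditionally on the design. Conditioning makes their problem linear and convex. They point out in their introduction that, without conditioning, even the asymptotic constant in nonregular cases remains elusive.

In this paper we determine that constant for the survival testing problem, under random design and unknown censoring. Let the log hazard be H\"older with known exponent $\gamma\le1$ and constant $L$, and let $n_1\lesssim n_0\ll n_1^{d/(2\gamma)}$. Under the boundedness conditions of Section~\ref{s:main}, the local minimax power at level $\alpha$ against the hazard ratio $e^{-\theta}$ is
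\begin{equation}\label{e:intro}
\Phi\Big(\big\{\sfk\,J\,n_0n_1\,\theta^2\,(\theta/2L)^{d/\gamma}\big\}^{1/2}-z_\alpha\Big)+o(1).
\end{equation}
Here $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, $\sfk$ is a geometric constant, and $J$ is an explicit information integral. Theorem~\ref{t:lower} shows that no test does better, and Theorem~\ref{t:upper} gives a test that attains the bound. Section~\ref{s:price} shows that the pairwise CEM log-rank test loses in both factors: coarsening reduces $\sfk$, and the restriction to risk sets reduces $J$.

The information $J$ comes from a projection in the space of functions of \emph{two} observations. Small, rough changes in the design and the censoring, coupled with changes in the hazard on a larger spatial scale, can imitate a whole linear space of pair scores. We identify its orthogonal complement in Lemma~\ref{l:pair}.

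Several ingredients have earlier sources. Mixtures over independent blocks are used by \citet{robins09}, and \citet{aronow} couple a rough design density with a regression function to determine minimax exponents. The triangular weight is familiar from minimax linear estimation \citep{sacks}. The process $A^i$ below is an augmented inverse probability weight \citep{rr} with the roles of death and censoring exchanged, and it resembles the weights of \citet{fine}. The use of two independent pilot samples follows \citet{newey}. The efficiency loss of within-pair rank comparisons under parametric models goes back to \citet{holt}; see also \citet{kartsonaki}.

\section{Weighted statistic with caliper matching}\label{s:stat}

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and constants $\gamma\in(0,1]$, $L>0$ and $B>1$. For the effect size $\theta>0$ to be detected, put
\[
h=(\theta/2L)^{1/\gamma},\qquad K(u)=(1-\|u\|^\gamma)_+ .
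\]
Let $S$ and $G$ be positive, nonincreasing, right-continuous functions on $[0,\tau]$ that equal $1$ at $0$. Define
\begin{align}
A^i_t[S,G]&=G(t)\bigg\{1+\int_{(0,t]}\frac{1_{\{T^i>s\}}}{S(s)}\,d\Big(\frac{1_{\{U^i>s\}}}{G(s)}\Big)\bigg\},\label{e:A}\\
\kappa_t[S,G]&=G(t)\bigg\{1+\int_{(0,t]}\frac1{S(s)}\,d\Big(\frac1{G(s)}\Big)\bigg\}\ \ge 1.\notag
\end{align}
The integrator in (\ref{e:A}) vanishes after $U^i$, so $A^i$ is observable. If $T^i$ has survival function $S$ and is independent of $U^i$, then $E[A^i_t\mid U^i]=1_{\{U^i>t\}}$ for every $G$. Thus $A^i_t$ estimates whether patient $i$ would still be under follow-up, dead or alive. It will take the place of the at-risk indicator.

We need pilot estimators. Let $q=(2B)^{-1}\exp(-\tau e^B)$. Take a subsample and a partition of $\mathcal X$ into congruent cubes. For $x$ in a cell $a$ with $m_a$ members, the \emph{cell estimator} of the cumulative hazard is
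\begin{equation}\label{e:NA}
\int_0^t\big(\ol Y^a_s\vee qm_a\big)^{-1}\,d\ol N^a_s .
\end{equation}
The bars denote sums over the cell, and the value is $0$ if $m_a=0$. This estimator is bounded by $1/q$. Replacing $N$ by $\dot N$ gives the cell estimator for censoring.

Let $m_z=\lceil n_z/\log n_z\rceil$. Set aside $m_1$ treated patients and two disjoint sets of $m_0$ controls.
\begin{itemize}
\item On the treated set and the first control set, use $\lceil m_z^{1/(d+2\gamma)}\rceil$ intervals per axis. Exponentiating the negative cell estimators gives $\wh G_1(t\mid x)$ and $\wh G_0(t\mid x)$ for censoring, and $\wh S(t\mid x)$ for the survival of controls.
\item On the second control set, use $\lfloor(m_0/\log^2m_0)^{1/d}\rfloor$ intervals per axis, and denote (\ref{e:NA}) by $\check\Lambda(t\mid x)$.
\end{itemize}

From now on, in a sum over $(i,j)$, the index $i$ is treated and $j$ is a control. For a pair outside the pilot sets, evaluate all pilot estimators at $x=X^i$ and put
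\[
\wh A^i=A^i[\wh S,\wh G_1],\qquad \wh A^j=A^j[\wh S,\wh G_0],\qquad
\wh w=\big(\kappa[\wh S,\wh G_0]+\kappa[\wh S,\wh G_1]\big)^{-1},
\]
\begin{equation}\label{e:psi}
\psi_{ij}=\int_0^\tau\wh w\,\Big\{\wh A^i\big(e^{-L\|X^i-X^j\|^\gamma}dN^j-Y^jd\check\Lambda\big)-\wh A^j\big(dN^i-Y^id\check\Lambda\big)\Big\}.
\end{equation}
The exponential factor allows for the largest bias that an inexact match can cause. With $K_{ij}=K((X^j-X^i)/h)$, the critical region is
\begin{equation}\label{e:test}
\mathcal C_n=\big\{\mathcal W>z_\alpha\mathcal V^{1/2}\big\},\qquad
\mathcal W=\sum_{i,j}K_{ij}\psi_{ij},\qquad \mathcal V=\sum_{i,j}K_{ij}^2\psi_{ij}^2 .
\end{equation}

\section{Main results}\label{s:main}

The patients are independent, and identically distributed within each group. In $\bbG^z$ the covariate has density $f_z$. Given $X^i=x$, the times $T^i$ and $U^i$ are independent, and $U^i$ has survival function $G_z(\cdot\mid x)$. The hazard is $p(t\mid x)$ in $\bbG^0$ and $e^{-\vartheta}p(t\mid x)$ in $\bbG^1$. We write $\xi=(f_0,f_1,p,G_0,G_1)$ for the nuisance parameter and $P_{\xi,\vartheta}$ for the law of the data. We test
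\[
[H_0]\quad\vartheta=0\qquad\text{against}\qquad[H_1]\quad\vartheta=\theta
\]
at a level $\alpha\in(0,1)$. The numbers $n_0,n_1,\theta$ and $D_n$ depend on an index $n\to\infty$. Let $\Xi_n$ be the set of all $\xi$ that satisfy the following conditions.
\begin{description}
\item[{[A1]}] $|\log p(t\mid x)|\le B$ and $|\log p(t\mid x)-\log p(t\mid y)|\le L\|x-y\|^\gamma$ for all $t\in[0,\tau]$ and $x,y\in\mathcal X$.
\item[{[A2]}] Each $G_z(\cdot\mid x)$ is continuous on $[0,\tau]$, with $G_z(0\mid x)=1$ and $G_z(\tau\mid x)\ge1/B$.
\item[{[A3]}] $1/B\le f_0\le B$ and $f_1\le D_n$.
\end{description}
Only measurability is required of $f_z$ and $G_z$ in $x$, and of $p$ in $t$. The asymptotic regime is as follows, where $\nu=n_0n_1h^d$.
\begin{description}
\item[{[R]}] (i) $n_1\to\infty$, $n_1=O(n_0)$ and $n_0=o(n_1^{d/(2\gamma)})$.\\
(ii) $\nu\theta^2\to c^2$ for some $c\in(0,\infty)$.\\
(iii) $D_n\to\infty$ and $D_nn_1h^d\to0$.
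\end{description}
Part (i) requires $d>2\gamma$, and it covers both balanced studies and large registries. Parts (i) and (ii) give
\[
\theta\asymp(n_0n_1)^{-\gamma/(d+2\gamma)},\qquad n_0h^d\to0,\qquad\nu\to\infty,\qquad n_1\theta^2\to\infty .
\]
So the number of matched pairs diverges, although most patients have no match. Part (iii) holds whenever $D_n$ diverges slowly enough.

A fixed $\xi^*$ is called \emph{regular} if $f_1^*$ is bounded, $f_0^*$ is continuous, each $G_z^*$ is jointly continuous, and the other requirements in [A1]--[A3] hold with $B$ replaced by a smaller constant. Let $\Xi_n(\epsilon)$ be the set of $\xi\in\Xi_n$ such that $f_0$, $\log p$, $G_0$ and $G_1$ are uniformly within $\epsilon$ of their values at $\xi^*$, and $f_1$ is within $\epsilon$ of $f_1^*$ in the Wasserstein distance of order one.

At $\xi^*$ and a covariate value $x$, write $\Lambda(t)=\int_0^tp^*(s\mid x)ds$, $S=e^{-\Lambda}$, $G_z=G_z^*(\cdot\mid x)$ and $\kappa_z=\kappa[S,G_z]$. Define
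\begin{equation}\label{e:I}
I(x)=\int_0^\tau\frac{S\,G_0\,G_1}{\kappa_0+\kappa_1}\,d\Lambda,\qquad J=\int_{\mathcal X}I\,f_0^*f_1^*\,dx,
\end{equation}
\[
\sfk=\int_{\mathbb R^d}K^2\,du=\frac{2\gamma^2\,\mathsf v_d}{(d+\gamma)(d+2\gamma)},
\]
where $\mathsf v_d$ is the volume of the unit ball of $\|\cdot\|$.

\begin{theorem}\label{t:lower}
Assume $[R]$, and let $\xi^*$ be regular and $\epsilon>0$. If tests $\phi_n$ satisfy $\limsup_n\sup_{\xi\in\Xi_n(\epsilon)}E_{\xi,0}[\phi_n]\le\alpha$, then
\[
\limsup_{n\to\infty}\inf_{\xi\in\Xi_n(\epsilon)}E_{\xi,\theta}[\phi_n]\le\Phi\big(c\sqrt{\sfk J}-z_\alpha\big).
\]
\end{theorem}

The proof is in Section~\ref{s:plower}. The tests in this theorem may use $\xi^*$ and need to be valid only near it. The test (\ref{e:test}) needs neither advantage.

\begin{theorem}\label{t:upper}
Assume $[R]$. Then $\limsup_n\sup_{\xi\in\Xi_n}P_{\xi,0}(\mathcal C_n)\le\alpha$. Moreover, for every regular $\xi^*$,
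\[
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\inf_{\xi\in\Xi_n(\epsilon)}P_{\xi,\theta}(\mathcal C_n)=\Phi\big(c\sqrt{\sfk J}-z_\alpha\big).
\]
\end{theorem}

See Section~\ref{s:pupper} for the proof.

\begin{remark}\rm
(i) The theorems give a sample size formula. Within the regime [R], local minimax power $1-\beta>\alpha$ is reached exactly at
\[
n_0n_1\sim\frac{(z_\alpha+z_\beta)^2\,(2L)^{d/\gamma}}{\sfk J\,\theta^{2+d/\gamma}} .
\]

(ii) The result is a local minimax statement, not a power envelope at the single point $\xi^*$. The least favourable treated densities are bounded in $n$, but their bound grows as the constant is approached. This is why $D_n\to\infty$ is assumed. Under a fixed bound on $f_1$ the test keeps its level and its guaranteed power, but we do not claim that it is optimal.

(iii) We do not treat $\gamma>1$ or the boundary case $n_0\asymp n_1^{d/(2\gamma)}$.
\end{remark}

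\section{The price of risk sets and of coarsening}\label{s:price}

The log-rank score of a pair is proportional to $\int(Y^idN^j-Y^jdN^i)$. The corresponding information is
\[
I^{\LR}(x)=\frac12\int_0^\tau S^2G_0G_1\,d\Lambda,\qquad J^{\LR}=\int_{\mathcal X}I^{\LR}f_0^*f_1^*\,dx .
\]
At every regular point,
\begin{equation}\label{e:ratio}
J^{\LR}<J\le2J^{\LR}.
\end{equation}
The first inequality follows from $\kappa_z\le G_z+(1-G_z)/S<1/S$ for $t>0$. For the second, use $\kappa_z\ge1$, substitute $v=1-S(t)$, and note that $\int_0^1g\,dv\le2\int_0^1(1-v)g\,dv$ for nonincreasing $g$. Without censoring before $\tau$, we have $I/I^{\LR}=2/(1+S(\tau))$.

The compensator of a comparison within risk sets can be bounded path by path, even if the hazard is random. This protection has a price. Let $[H_0^{\rm pr}]$ be the following larger null hypothesis. The covariate laws and the censoring hazards satisfy [A2] and [A3]. In both groups $N^i$ has intensity $Y^i_t\,p_t(X^i)$, where $p_t(x)$ satisfies [A1] pathwise and is predictable for the filtration generated by all covariates and observed processes.

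\begin{theorem}\label{t:pred}
Assume $[R]$, and let $\xi^*$ be regular and $\epsilon>0$. If $\phi_n$ has asymptotic level $\alpha$ uniformly over $[H_0^{\rm pr}]$, then
\[
\limsup_{n\to\infty}\inf_{\xi\in\Xi_n(\epsilon)}E_{\xi,\theta}[\phi_n]\le\Phi\big(c\sqrt{\sfk J^{\LR}}-z_\alpha\big).
\]
\end{theorem}

Next we consider coarsening. \citet{baba} assume that every matched cell keeps a control at risk until $\tau$. This fails for cells of diameter of order $h$, so we use the pairwise form of the CEM log-rank statistic. Take a grid of cubes of side $\ell h$ in any position, with $\ell>0$ fixed, and let $a^i$ be the cell of $X^i$. For a bounded function $W\ge0$ with $\int_0^\tau W\,dt>0$, put
\[
\mathcal W^{\CEM}=\sum_{i,j}1_{\{a^i=a^j\}}\int_0^\tau W\,(Y^idN^j-Y^jdN^i).
\]
All but a vanishing fraction of the matched pairs are alone in their cells. On those cells this is twice the stratified log-rank score. Let $\sfm=E\|V-V'\|^\gamma$ for independent uniform points $V,V'$ of the unit cube, and let
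\[
\sfk^{\CEM}=\max_{\ell>0}\ell^d(1-\sfm\ell^\gamma)_+^2=\Big(\frac{d}{(d+2\gamma)\sfm}\Big)^{d/\gamma}\Big(\frac{2\gamma}{d+2\gamma}\Big)^2 .
\]

\begin{proposition}\label{p:cem}
Assume $[R]$, and let $\xi^*$ be regular and $\epsilon>0$. Let $t_n$ be any numbers such that $\{\mathcal W^{\CEM}>t_n\}$ has asymptotic level $\alpha$ uniformly over $\Xi_n(\epsilon)$. Then
\[
\limsup_{n\to\infty}\inf_{\xi\in\Xi_n(\epsilon)}P_{\xi,\theta}(\mathcal W^{\CEM}>t_n)\le\Phi\big(c\sqrt{\sfk^{\CEM}J^{\LR}}-z_\alpha\big).
\]
\end{proposition}

Both results are proved in Section~\ref{s:pprice}. To equal the power of (\ref{e:test}), the CEM test therefore needs $n_0n_1$ to be larger by at least the factor $(\sfk/\sfk^{\CEM})(J/J^{\LR})$. For $\gamma=1$ and the Euclidean norm,
\[
\frac{\sfk}{\sfk^{\CEM}}=\frac{d+2}{2(d+1)}\Big(1+\frac2d\Big)^d\,\mathsf v_d\,\sfm^d .
\]
For $d=3,5,8$ we have $\sfm\approx0.6617,\ 0.8785,\ 1.1282$, and the ratio is about $3.5$, $8.6$ and $35$. Since $\sfm\sim(d/6)^{1/2}$ and $\mathsf v_d^{1/d}\sim(2\pi e/d)^{1/2}$, its $d$-th root tends to $(\pi e/3)^{1/2}\approx1.69$.

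\section{Proof of Theorem \ref{t:lower}}\label{s:plower}

Throughout the proofs, $C$ denotes constants that do not depend on $n$.

\subsection{The information in one pair}

Consider two independent patients, labelled $z=0,1$. They have a common cumulative hazard $\Lambda$, whose density is bounded above and away from zero, and censoring survival functions $G_z$ as in [A2]. Let $O^z$ be the observation on patient $z$. Put $S=e^{-\Lambda}$, $A^z=A^z[S,G_z]$ and
\[
M^z_t=N^z_t-\int_0^tY^zd\Lambda,\quad M^z(v)=\int_0^\tau v\,dM^z,\quad
\Gamma^z_s=\frac{1_{\{U^z>s\}}}{G_z(s)},\quad a^z_s=\Gamma^z_{s\wedge T^z}.
\]
Conditioning on each possible type of observation gives
\begin{equation}\label{e:a}
a^z_s=E[\Gamma^z_s\mid O^z],
\end{equation}
whatever the hazard is. Let $\mathcal T$ be the linear span of the variables
\begin{equation}\label{e:gen}
a^1_{s_1}a^0_{s_0}\big\{\chi+M^1(v)+M^0(v)\big\},
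\end{equation}
where $s_0,s_1\in[0,\tau]$, $\chi\in\mathbb R$, and $v$ is bounded and measurable. Define $I$ by (\ref{e:I}), and let
\begin{equation}\label{e:Psi}
\Psi=\int_0^\tau\frac{A^1dM^0-A^0dM^1}{\kappa_0+\kappa_1}.
\end{equation}

\begin{lemma}\label{l:pair}
We have $E[\Psi^2]=I$ and $\inf_{Z\in\mathcal T}E[(M^0_\tau+Z)^2]\le I$.
\end{lemma}

\begin{proof}
Let $\dot M^z=\dot N^z+\int Y^zd\log G_z$ be the censoring martingale. Then
\[
a^z_s=1-\int_0^s\frac{d\dot M^z}{G_z},\qquad A^z_t=G_z(t)\Big\{1-\int_0^t\frac{d\dot M^z}{SG_z}\Big\}.
\]
With $\rho_z(t,s)=G_z(t)/G_z(t\wedge s)$, the isometry for stochastic integrals gives
\begin{equation}\label{e:mom}
E[A^z_t]=G_z(t),\qquad E[(A^z_t)^2]=G_z(t)\kappa_z(t),\qquad E[A^z_ta^z_s]=\rho_z(t,s).
\end{equation}
By (\ref{e:a}), weighting by $a^z_s$ amounts to conditioning on $U^z>s$. Hence
\begin{equation}\label{e:mom2}
E[a^z_sM^z(v)M^z(v')]=\int_0^\tau vv'\rho_z(\cdot,s)S\,d\Lambda .
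\end{equation}

The martingale representation theorem for point processes \citep{bremaud} says that every element of $L^2(O^z)$ is a constant plus integrals against $\dot M^z$ and $M^z$. The integrands can be taken nonrandom, because there is at most one jump. Thus $L^2(O^z)=\mathcal H_z\oplus\mathcal M_z$, where $\mathcal M_z$ consists of the integrals against $M^z$, and $\mathcal H_z$ is the closed span of the $a^z_s$ with $s$ rational. Also $A^z_t\in\mathcal H_z$.

For $\Psi_w=\int w(A^1dM^0-A^0dM^1)$, the two terms lie in the orthogonal spaces $\mathcal H_1\otimes\mathcal M_0$ and $\mathcal M_1\otimes\mathcal H_0$. So (\ref{e:mom}) gives
\begin{equation}\label{e:Psiw}
E[\Psi_w^2]=\int w^2(\kappa_0+\kappa_1)SG_0G_1d\Lambda,\qquad E[\Psi_wM^0_\tau]=\int wSG_0G_1d\Lambda .
\end{equation}
This proves the first claim.

Now let $F\in L^2(O^1,O^0)$ be orthogonal to $\mathcal T$. Taking $v=0$ in (\ref{e:gen}) shows that $F\perp\mathcal H_1\otimes\mathcal H_0$. Therefore
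\[
F=\int_0^\tau F^1_t\,dM^0_t-\int_0^\tau F^0_t\,dM^1_t+F',\qquad F^z_t\in\mathcal H_z,\quad F'\in\mathcal M_1\otimes\mathcal M_0 .
\]
The variable $a^1_{s_1}a^0_{s_0}M^0(v)$ lies in $\mathcal H_1\otimes L^2(O^0)$, so it is orthogonal to the last two terms. Similarly, $a^1_{s_1}a^0_{s_0}M^1(v)$ is orthogonal to the first and third. Since $v$ is arbitrary, (\ref{e:mom2}) yields
\[
E[F^1_ta^1_{s_1}]\,\rho_0(t,s_0)=E[F^0_ta^0_{s_0}]\,\rho_1(t,s_1)
\]
for almost every $t$ and all rational $s_0,s_1$. At $s_0=s_1=0$, this says that $w(t)=E[F^z_t]/G_z(t)$ does not depend on $z$. Setting only one of $s_0,s_1$ equal to zero then gives $E[F^z_ta^z_s]=w(t)\rho_z(t,s)$. By (\ref{e:mom}), $F^z_t=w(t)A^z_t$, and so $F=\Psi_w+F'$.

Now (\ref{e:Psiw}) and the Cauchy--Schwarz inequality give $E[FM^0_\tau]^2\le I\,E[F^2]$. The distance from $M^0_\tau$ to $\mathcal T$ is the supremum of $E[FM^0_\tau]$ over unit vectors $F\perp\mathcal T$, which proves the second claim.
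\end{proof}

\subsection{Flat regions and blocks}\label{s:blocks}

Fix $\iota\in(0,1)$. We first construct $(\wt f_0,\wt p,\wt G_0,\wt G_1)$, finitely many disjoint closed cubes $Q_l$, and positive weights $\pi_l$ summing to one, with the following properties.
\begin{description}
\item[(F1)] The functions $\wt f_0,\log\wt p,\wt G_z$ are uniformly within $\epsilon/2$ of those of $\xi^*$. They satisfy [A1]--[A3] with constants strictly smaller than $B$ and $L$.
\item[(F2)] They do not depend on $x$ on a neighbourhood of each $Q_l$. We mark their values there, and the resulting informations, by the subscript $l$.
\item[(F3)] Every law that gives mass $\pi_l$ to each $Q_l$ is within $\epsilon/2$ of $f_1^*$.
\item[(F4)] $\sum_l\pi_l\wt f_{0,l}I_l\le J+\iota$ and $\sum_l\pi_l\wt f_{0,l}I^{\LR}_l\le J^{\LR}+\iota$.
\end{description}
By (\ref{e:bv}) in the Appendix, $I$ and $I^{\LR}$ depend continuously on $(p,G_0,G_1)$ in the uniform norm. In particular they are continuous in $x$. Approximate $f_1^*$ closely by a discrete law with masses $\pi_l$ at interior points $x_l$.

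On small disjoint balls around these points put $\mathsf T(x)=x_l+g(\|x-x_l\|)(x-x_l)$, and let $\mathsf T(x)=x$ elsewhere. Here $g$ is smooth and nondecreasing, vanishes near zero, equals one near the radius of the balls, and satisfies $rg'(r)\le\delta$. Such a $g$ exists because $\int_0dr/r=\infty$. The map $\mathsf T$ is $(1+\delta)$-Lipschitz and is constant near each $x_l$. Take
\[
\wt p(t\mid x)=p^*(t\mid\mathsf Tx)^{1-\delta},\qquad\wt G_z(t\mid x)=G^*_z(t\mid\mathsf Tx),\qquad\wt f_0\propto f_0^*\circ\mathsf T,
\]
and let $Q_l$ be a small cube around $x_l$. The H\"older constant of $\log\wt p$ is at most $(1-\delta)(1+\delta)^\gamma L<L$. Hence (F1)--(F4) hold when $\delta$ and the balls are small enough.

For a constant $R$, place in $Q_l$ a lattice of $\mathsf n_l\sim|Q_l|/(Rh)^d$ disjoint cubes of side $Rh$, called \emph{blocks}. In a block with centre $x_0$, use the coordinate $u=(x-x_0)/h$. For $r\ge1$ define the truncated cone
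\[
K_{\iota,r}(u)=\big\{r+\iota^\gamma-(\|u\|\vee\iota)^\gamma\big\}_+,\qquad K_\iota=K_{\iota,1}.
\]
It has H\"older constant at most one, and it equals $r$ on the \emph{core} $\{\|u\|\le\iota\}$. Let $\varphi(u)=\varphi_0(u/R)$, where $\varphi_0$ is a Lipschitz function with values in $[0,1]$ that equals $1$ on $[-1/8,1/8]^d$ and $0$ outside $[-1/4,1/4]^d$.

\begin{lemma}\label{l:holder}
Fix $r$ and $\ol b$. Choose in each block a sign $\varsigma$ and a function $b$ with $|b|\le\ol b$. Let $p=\wt p$ outside the blocks, and inside them let
\begin{equation}\label{e:pert}
\log p(t\mid x)=\log\wt p(t\mid x)+\frac\theta2\big\{\varsigma K_{\iota,r}(u)+b(t)\varphi(u)\big\}.
\end{equation}
If $R$ is large enough, then for all large $n$ every such $p$ satisfies $[A1]$.
\end{lemma}

\begin{proof}
We first show that the term in braces, extended by zero and viewed as a function of $x/h$, has H\"older constant at most one. There is $c_0>0$ such that, for large $R$, $\varphi=1$ on the $c_0R$-neighbourhood of the support of $K_{\iota,r}$. Take two points at rescaled distance $\varrho$.

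If $\varrho\ge c_0R$, the increment is at most $2(r+\ol b)\le\varrho^\gamma$. If $\varrho<c_0R$ and one point lies in the support of a cone, only that cone contributes. Otherwise no cone contributes, and the increment is at most $C\ol b\varrho/R\le\varrho^\gamma$, where $C$ does not depend on $R$.

Since $\theta/2=Lh^\gamma$, the perturbation has H\"older constant at most $L$ in $x$. If it and $\log\wt p$ both change between two points, then by (F2) their distance is bounded below by a constant. The slack in (F1) then absorbs the perturbation, which is $O(\theta)$.
\end{proof}

We always take $R$ so large that $\varphi=1$ on the support of the cone.

\subsection{The least favourable mixtures}

\noindent{\it Step 1: construction.}
By Lemma~\ref{l:pair}, for each $l$ there is $Z_l\in\mathcal T$ with $E[(M^0_\tau+Z_l)^2]\le I_l+\iota$, computed under the values on $Q_l$. Absorbing coefficients into $\chi$ and $v$, write $Z_l$ as the average of finitely many variables (\ref{e:gen}).

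Fix a small $\sigma>0$. Independently in each block of $Q_l$, draw one of the corresponding quadruples $(s_0,s_1,\chi,v)$ uniformly, and draw independent fair signs $\varsigma,\eta_0,\eta_1$. Put $\eta=\varsigma\eta_0\eta_1/\sigma^2$. Define $p$ by (\ref{e:pert}) with $r=1$ and $b=\eta v$, where $R$ is given by Lemma~\ref{l:holder}.

Under $[H_0]$, call a block \emph{active} if $\varsigma=-1$. Under $[H_1]$, call it active if $\varsigma=1$. We first use Poisson sampling. Let
\[
\lambda_0=(1+\iota)n_0\wt f_{0,l}(Rh)^d,\qquad\lambda_1=2(1+\iota)n_1\pi_l/\mathsf n_l .
\]
Both tend to zero. In every block, the pairs $(X,U)$ of the controls form a Poisson process with intensity
\[
\lambda_0\big\{1+\sigma\eta_0K_\iota(u)\Gamma^0_{s_0}\big\}
\]
relative to the product of the uniform law on the block and the law $\wt G_0$. In an active block, the pairs $(X,U)$ of the treated have intensity
\[
\lambda_1\big(1+\sigma\eta_1\Gamma^1_{s_1}\big)\big(1+\theta\eta\chi/2\big)
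\]
relative to the product of the uniform law on the core and the law $\wt G_1$. There are no other treated patients. Outside the blocks, controls have intensity $(1+\iota)n_0\wt f_0$ and censoring law $\wt G_0$.

Survival times are independent of censoring times given the covariates, with hazard $p$ for controls and $e^{-\vartheta}p$ for the treated. Under either hypothesis, a treated patient then has log hazard
\begin{equation}\label{e:trh}
\log\wt p-\theta/2+\theta\eta v/2 .
\end{equation}

\medskip\noindent{\it Step 2: the likelihood of one block.}
As reference law, take Poisson processes with masses $\lambda_0,\lambda_1$, the product laws above, and hazard $\wt p$. Suppose that the block contains $k_1$ treated patients and $k_0$ controls, and let $k=k_0+k_1$. Given the random labels, let $\sfc_\varsigma$ be the density of the control data. Let $\sft_\varsigma$ be the density of the treated data when the block is active.

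Each density is a Poisson normalizing factor times one factor per patient. By (\ref{e:a}), the factor of a patient is the intensity multiplier with $\Gamma$ replaced by $a$, multiplied by
\[
\exp\Big\{\int\varpi\,dN-\int(e^\varpi-1)Yd\wt\Lambda\Big\}=1+M(\varpi)+O(\theta^2).
\]
Here $\varpi=O(\theta)$ is the change in that patient's log hazard. For small $\sigma$ and large $n$, the following facts hold uniformly.
\begin{itemize}
\item $C^{-1-k}\le\sft_\pm,\sfc_\pm\le C^{1+k}$, and $|\sft_+-\sft_-|+|\sfc_+-\sfc_-|\le C^{1+k}\theta$.
\item If $k_0=0$, then $\sfc_+=\sfc_-=1+O(\lambda_0)$.
\item If $k_1=0$, then $\sft_\pm=e^{\lambda_1}+O(\lambda_1)$ and $\sft_+-\sft_-=O(\lambda_1\theta)$.
\end{itemize}
Let $\mathsf E$ average over all labels except $\varsigma$. By (\ref{e:trh}), $\sft_\varsigma$ depends on $(\varsigma,\eta_0)$ only through $\varsigma\eta_0$. Hence $\mathsf E[\sft_+-\sft_-]=0$.

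The mixture densities of the block under $[H_0]$ and $[H_1]$ are
\[
q_0=\tfrac12\mathsf E\big[\sft_-\sfc_-+e^{\lambda_1}1_{\{k_1=0\}}\sfc_+\big],\qquad
q_1=\tfrac12\mathsf E\big[\sft_+\sfc_++e^{\lambda_1}1_{\{k_1=0\}}\sfc_-\big].
\]
Therefore
\[
2(q_1-q_0)=\mathsf E\big[(\sft_+-\sft_-)(\sfc_+-1)\big]+\mathsf E\big[(\sft_--e^{\lambda_1}1_{\{k_1=0\}})(\sfc_+-\sfc_-)\big].
\]
It follows that $\Delta=q_1/q_0-1$ satisfies
\begin{equation}\label{e:Delta}
|\Delta|\le C^{1+k}\,\theta\,\lambda_0^{1\{k_0=0\}}\lambda_1^{1\{k_1=0\}} .
\end{equation}
Under $q_0$, the counts have probability at most $C^{1+k}\lambda_0^{k_0}\lambda_1^{k_1}/(k_0!k_1!)$. Summing (\ref{e:Delta}) over the counts gives $E_{q_0}[\Delta^4]=O(\theta^4\lambda_0\lambda_1)$. It also shows that the counts other than $k_0=k_1=1$ contribute $O(\theta^2\lambda_0\lambda_1(\lambda_0+\lambda_1))$ to $E_{q_0}[\Delta^2]$.

Now let $k_0=k_1=1$, with the control at $u$. The normalizing factors are $1+o(1)$ and change by $O(\lambda_1\theta)$ with $\varsigma$. Apart from them, $\sft_\varsigma\sfc_\varsigma$ equals
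\begin{multline*}
(1+\sigma\eta_1a^1_{s_1})(1+\sigma\eta_0K_\iota a^0_{s_0})\\
\times\Big[1-\frac\theta2M^1_\tau+\frac{\varsigma\theta}2K_\iota M^0_\tau+\frac{\varsigma\theta\eta_0\eta_1}{2\sigma^2}\big\{\chi+M^1(v)+\varphi M^0(v)\big\}+O(\theta^2)\Big].
\end{multline*}
Average over the labels and use $K_\iota\varphi=K_\iota$. We get, uniformly,
\[
q_0=\tfrac12+o(1),\qquad\Delta=\theta\big\{K_\iota(u)(M^0_\tau+Z_l)+o(1)\big\}.
\]
Thus
\[
E_{q_0}[\Delta^2]=\tfrac12\lambda_0\lambda_1\theta^2\Big\{R^{-d}\int K_\iota^2du\ E[(M^0_\tau+Z_l)^2]+o(1)\Big\}.
\]

\medskip\noindent{\it Step 3: the full likelihood.}
We have $\mathsf n_l\lambda_0\lambda_1=2(1+\iota)^2\nu R^d\pi_l\wt f_{0,l}$. Summing over all blocks therefore gives $\sum E[\Delta^4]\to0$ and $\sum E[\Delta^2]\to s^2$, where
\begin{equation}\label{e:s}
s^2\le(1+\iota)^2c^2\int K_\iota^2du\ (J+\iota+B\iota).
\end{equation}
Under the null mixture the variables $\Delta$ are independent and centred. By Lyapunov's theorem, the log likelihood ratio
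\[
\sum\log(1+\Delta)=\sum\Delta-\tfrac12\sum\Delta^2+o_p(1)
\]
converges in law to $N(-s^2/2,s^2)$. By (\ref{e:NP}), any test of asymptotic level $\alpha$ between the two mixtures has asymptotic power at most $\Phi(s-z_\alpha)$.

\medskip\noindent{\it Step 4: fixed sample sizes.}
Given the labels, normalize the two intensities to obtain a parameter $\xi$, with $G_1=\wt G_1$ where $f_1=0$. By the law of large numbers over blocks, the total control mass is $(1+\iota)n_0(1+o_p(1))$. Likewise the treated mass in $Q_l$ is $(1+\iota)n_1\pi_l(1+o_p(1))$.

The censoring laws of $\xi$ are continuous in time and within $O(\sigma)$ of $\wt G_z$. The density $f_0$ is within $O(\sigma)+o_p(1)$ of $\wt f_0$. The constants in these two bounds depend only on $B$. With probability tending to one, $f_1$ is bounded by a constant, which is eventually below $D_n$. So for small $\sigma$, (F1), (F3) and Lemma~\ref{l:holder} show that $\xi\in\Xi_n(\epsilon)$ with probability tending to one under both priors.

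With probability tending to one, the Poisson samples also have sizes at least $n_0$ and $n_1$. Given the labels and the sizes, randomly chosen and randomly ordered subsamples of sizes $n_0,n_1$ have law $P_{\xi,\vartheta}$. Applying $\phi_n$ to them gives a test between the mixtures. Its asymptotic level is at most $\alpha$, and its power is at least $\inf_{\Xi_n(\epsilon)}E_{\xi,\theta}[\phi_n]-o(1)$. Apply Step 3 and let $\iota\downarrow0$ in (\ref{e:s}). \qed

\section{Proof of Theorem \ref{t:upper}}\label{s:pupper}

We work along an arbitrary sequence $\xi_n\in\Xi_n$, with $\vartheta\in\{0,\theta\}$. In this section $\Lambda$ and $S$ denote the true cumulative hazard and survival function of the controls. In both groups $P(Y_\tau=1\mid X)\ge2q$. The functions $\wh S^{\pm1}$, $\wh G_z^{\pm1}$, $\check\Lambda$, $\wh A^i$, $\wh A^j$ and $\wh w$ have supremum norm and total variation at most $C$, and $\wh w\ge1/C$. In particular $|\psi_{ij}|\le C$.

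\medskip\noindent{\it Step 1: the pilot estimators.}
Consider a cell $a$ of side $\delta$ in a control pilot set. Call it \emph{good} if $m_a\ge m_0\delta^d/(2B)$ and $\ol Y^a_\tau\ge qm_a$. By binomial tail bounds, it fails to be good with probability at most $2\exp(-m_0\delta^d/C)$.

The estimator (\ref{e:NA}) is the sum of a drift and the martingale $\int(\ol Y^a\vee qm_a)^{-1}d\ol M^a$. The predictable variation of this martingale has density at most $C/m_a$. On a good cell, the drift has density $p(t\mid x)+O(\delta^\gamma)$ for every $x\in a$. Put
\[
e(x)=\theta+\sup_t|\wh S-S|(t\mid x),\qquad\check e(x)=\sup_t|\check\Lambda-\Lambda|(t\mid x),\qquad r_n=m_0^{-\gamma/(d+2\gamma)}.
\]
Since $\theta=O(r_n)$, Doob's inequality gives
\begin{equation}\label{e:pilot}
\sup_xE[e(x)^2]\le Cr_n^2,\qquad\sup_xE[\check e(x)^2]\to0 .
\end{equation}
Let $\delta_n$ be the side of the cells used for $\check\Lambda$. Since $m_0\delta_n^d\ge\log^2m_0$, all these cells are good with probability tending to one.

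\medskip\noindent{\it Step 2: the conditional mean.}
Let $E'$ denote expectation given the pilot sets and $(X^i,X^j)=(x,y)$, where $\|x-y\|\le h$. For a patient with survival function $S'$ and censoring survival function $G'$, independence gives
\[
E'\big[A_t[\wh S,\wh G_z]\big]=\wh G_z(t)\Big\{1+\int_{(0,t]}\frac{S'}{\wh S}\,d\Big(\frac{G'}{\wh G_z}\Big)\Big\}=G'(t)+O\big(\sup|S'-\wh S|\big).
\]
This holds whether or not $\wh G_z$ is close to $G'$. Define
\begin{gather*}
g_0=\wh w\,E'[\wh A^i]E'[Y^j],\qquad g_1=\wh w\,E'[\wh A^j]E'[Y^i],\\
g=\wh w\,S(\cdot\mid x)\,G_0(\cdot\mid y)\,G_1(\cdot\mid x).
\end{gather*}
Both $g_0$ and $g_1$ equal $g+O(e(x))$, and neither depends on the second control pilot set. Write $p_x=p(\cdot\mid x)$. Then (\ref{e:psi}) gives
\begin{align}
E'[\psi_{ij}]&=\int g_0\big(e^{-L\|x-y\|^\gamma}p_y-p_x\big)dt+(1-e^{-\vartheta})\int g_1p_x\,dt+\mathcal E(x,y)\notag\\
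&=\int g\big(e^{-L\|x-y\|^\gamma}p_y-e^{-\vartheta}p_x\big)dt+O(\theta e(x))+\mathcal E(x,y),\label{e:mean}
\end{align}
where $\mathcal E(x,y)=\int(g_0-g_1)\,d(\Lambda-\check\Lambda)(\cdot\mid x)$.

Abbreviate $K=K((y-x)/h)$. By [A1], the first term in (\ref{e:mean}) is nonpositive if $\vartheta=0$. If $\vartheta=\theta$, it is at least
\begin{equation}\label{e:signal}
\big(e^{-2L\|x-y\|^\gamma}-e^{-\theta}\big)\int gp_x\,dt=\theta K\int gp_x\,dt+O(\theta^2).
\end{equation}

Let $\mu_n(dx,dy)=h^{-d}f_1(x)f_0(y)\,dx\,dy$. We claim that
\begin{equation}\label{e:rem}
\int K\mathcal E\,d\mu_n=o_p(\theta).
\end{equation}
When all cells are good, the drift part of $\check\Lambda-\Lambda$ contributes at most $C\delta_n^\gamma\int ef_1dx=O_p(\delta_n^\gamma r_n)$. Moreover
\[
\delta_n^\gamma r_n=n_0^{-\gamma/d-\gamma/(d+2\gamma)+o(1)}=o\big(n_0^{-2\gamma/(d+2\gamma)}\big)=o(\theta),
\]
because $n_1=O(n_0)$.

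The martingale part has the form $\sum_a\int\zeta_a(\ol Y^a\vee qm_a)^{-1}d\ol M^a$. Here $\zeta_a$ depends only on the other pilot sets, and $|\zeta_a|\le C\int_aef_1dx$. Condition on those sets and on the covariates of the second control set. If all $m_a\ge m_0\delta_n^d/(2B)$, the conditional variance is at most
\[
C\sum_a\frac{(\int_aef_1dx)^2}{m_a}\le\frac{CD_n}{m_0}\int e^2f_1dx=O_p(D_nr_n^2/m_0).
\]
The inequality uses Cauchy--Schwarz and $\int_af_1dx\le D_n\delta_n^d$. After division by $\theta^2\asymp1/\nu$, the bound is $O_p(D_nn_1h^d\,r_n^2\log n_0)=o_p(1)$. This proves (\ref{e:rem}).

Let $\mathcal F^0$ be the $\sigma$-field of the pilot sets. They contain a vanishing fraction of each group. Hence (\ref{e:pilot})--(\ref{e:rem}) give
\begin{equation}\label{e:EW}
\frac{E[\mathcal W\mid\mathcal F^0]}{\nu\theta}\
\begin{cases}
\le o_p(1)&\text{if }\vartheta=0,\\[1mm]
\ge\int K^2\big(\int gp_x\,dt\big)d\mu_n+o_p(1)&\text{if }\vartheta=\theta.
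\end{cases}
\end{equation}

\medskip\noindent{\it Step 3: the level.}
Let $s_n^2=E[\mathcal V\mid\mathcal F^0]$. Let $M^i,M^j$ be the true counting process martingales, and put $\psi^\circ=\int\wh w(\wh A^idM^j-\wh A^jdM^i)$. By (\ref{e:bv}), $|\psi_{ij}-\psi^\circ|\le C(\theta+\check e(x))$. The two patients are independent, so
\[
E'[\psi^\circ M^j_\tau]=\int g_0p_y\,dt\ge1/C-Ce(x).
\]
Also $\int_{\mathcal X}K^2f_0(y)dy\ge h^d/C$ for every $x$. The Cauchy--Schwarz inequality and (\ref{e:pilot}) now show that $s_n^2\ge\nu/C$ with probability tending to one.

Lemma~\ref{l:U}, applied conditionally on $\mathcal F^0$, gives
\begin{equation}\label{e:clt}
\frac{\mathcal W-E[\mathcal W\mid\mathcal F^0]}{s_n}\to^dN(0,1),\qquad\frac{\mathcal V}{s_n^2}\to^p1 .
\end{equation}
Since $\nu\theta=O(\nu^{1/2})$, (\ref{e:EW}) and (\ref{e:clt}) give $\limsup_nP_{\xi_n,0}(\mathcal C_n)\le\alpha$. The sequence $\xi_n$ was arbitrary, so the level is uniform.

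\medskip\noindent{\it Step 4: the power.}
Let $\vartheta=\theta$. By a diagonal argument, it suffices to take $\xi_n\in\Xi_n(\epsilon_n)$ with $\epsilon_n\to0$.

Draw $x$ from $f_1$, independently of the pilot sets. In each pilot set, the number of members in the cell of $x$ tends to infinity in probability. For controls this follows from $f_0\ge1/B$. For the treated there are $o(m_1)$ cells, so for every fixed $C$ the cells of $f_1$-mass at most $C/m_1$ have total mass $o(1)$.

For a member of the cell of $x$, the functions $t\mapsto E[Y_t]$ and $t\mapsto E[\dot N_t]$ are uniformly within $o(1)$ of their values at $(\xi^*,x)$. This follows from the continuity of $\xi^*$ and (\ref{e:bv}). The Glivenko--Cantelli theorem, which holds uniformly over distributions, and (\ref{e:bv}) then give
\[
\int\sup_t|\wh G_z-G^*_z|(t\mid x)\,f_1(x)\,dx\to^p0 .
\]

Let $\Psi_x$ be the function (\ref{e:Psi}) built from $(\xi^*,x)$ and evaluated on the pair $(i,j)$. The last display, (\ref{e:pilot}) and (\ref{e:bv}) show that $|\psi_{ij}-\Psi_x|$ and $|\int gp_xdt-I(x)|$ are bounded by a function of $x$ whose $f_1$-integral is $o_p(1)$.

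As a function of any one of $T^i,U^i,T^j,U^j$, the variable $\Psi_x^2$ has uniformly bounded variation and is constant beyond $\tau$. Replace the four distribution functions, one at a time, by those at $(\xi^*,x)$. By (\ref{e:bv}) and Lemma~\ref{l:pair}, $E'[\Psi_x^2]=I(x)+o(1)$ uniformly.

Finally, $\int K^2I(x)\,d\mu_n\to\sfk J$. Indeed, $If_0^*$ is continuous, $f_1\to f_1^*$ weakly, and $f_1^*$ gives no mass to the boundary. We conclude that
\[
s_n^2/\nu\to^p\sfk J,\qquad E[\mathcal W\mid\mathcal F^0]\ge\nu\theta\,(\sfk J+o_p(1)).
\]
By (\ref{e:clt}), the lower limit of the power is at least $\Phi(c\sqrt{\sfk J}-z_\alpha)$. Theorem~\ref{t:lower} supplies the reverse inequality for the infimum over $\Xi_n(\epsilon)$. \qed

\section{Proof of Theorem \ref{t:pred} and Proposition \ref{p:cem}}\label{s:pprice}

We use the blocks of Section~\ref{s:blocks}. Define $\xi_n^\pm$ as follows. The control density is $\wt f_0$ and the censoring laws are $\wt G_z$. The treated density spreads mass $\pi_l$ uniformly over the cores of all blocks of $Q_l$. The hazard is (\ref{e:pert}) with $b=0$ and $\varsigma=\pm1$ in every block. For large $R$ and $n$, we have $\xi_n^\pm\in\Xi_n(\epsilon)$.

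\medskip\noindent{\it Proof of Theorem \ref{t:pred}.}
Take $r=1$ and the alternative $P_{\xi_n^+,\theta}$. Define a predictable null hazard by (\ref{e:pert}), with the following choices at time $t$ in each block.
\begin{itemize}
\item If no treated patient is at risk, take $\varsigma=1$ and $b=0$.
\item If the block contains exactly one treated patient and one control, and both are at risk, take $\varsigma=-1$ and $b=K_\iota(u^j)$. Here $u^j$ is the position of the control.
\item Otherwise take $\varsigma=-1$ and $b=0$.
\end{itemize}
Lemma~\ref{l:holder} applies at each time, so this gives a member of $[H_0^{\rm pr}]$.

For a patient $i$ at risk, let $\varpi^i_t$ be the log ratio of the null to the alternative hazard. Then $|\varpi^i|\le\theta$, and $\varpi^i_t=0$ unless both groups are at risk in the block. In the second case above, it equals $\theta K_\iota(u^j)/2$ for the treated patient and $-\theta K_\iota(u^j)/2$ for the control.

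Let $M^i$ and $\Lambda^i$ refer to the alternative. By the likelihood formula for counting processes \citep{abgk}, the log likelihood ratio of the null to the alternative is
\[
\sum_i\int\varpi^idM^i-\tfrac12(1+O(\theta))\,\mathcal Q_n,\qquad\mathcal Q_n=\sum_i\int(\varpi^i)^2Y^id\Lambda^i,
\]
with sums over all patients. The expected number of treated--control pairs that share their block with a third patient is $O(\nu(n_0+n_1)h^d)=o(\nu)$. Hence
\[
\mathcal Q_n=\frac{\theta^2}2\sum_{i,j}1_{\{\text{same block}\}}K_\iota(u^j)^2\int Y^iY^jd\wt\Lambda+o_p(1).
\]
By the variance bound in Lemma~\ref{l:U},
\[
\mathcal Q_n\to^ps^2=c^2\int K_\iota^2du\ \sum_l\pi_l\wt f_{0,l}I_l^{\LR}.
\]
The martingale term has jumps at most $\theta$ and predictable variation $\mathcal Q_n$. By the martingale central limit theorem, it converges in law to $N(0,s^2)$. Apply (\ref{e:NP}) and (F4), and let $\iota\downarrow0$. \qed

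\medskip\noindent{\it Proof of Proposition \ref{p:cem}.}
Take $r>(1+\ell\,\mathrm{diam}\,\mathcal X)^\gamma$. Take $R$ large, with $R/\ell$ irrational. Every cell that meets a core then lies in the same block, in the region where $K_{\iota,r}>0$.

Put $\varrho(u)=(\|u\|\vee\iota)^\gamma-\iota^\gamma$. For a pair in the same cell, the log ratio of the control hazard to the treated hazard is $\theta\varrho(u^j)/2$ under $P_{\xi_n^-,0}$. Under $P_{\xi_n^+,\theta}$ it is $\theta-\theta\varrho(u^j)/2$.

By Weyl's equidistribution theorem, the positions of the block centres within their cells are asymptotically uniform, whatever the position of the grid. So the mean of $\varrho(u^j)$ over matched pairs is $\sfm\ell^\gamma+O(\iota^\gamma)+o(1)$. For $k=0,1,2$ put
\[
\omega_k=\sum_l\pi_l\wt f_{0,l}\int_0^\tau W^k\,\wt S_l^2\,\wt G_{0,l}\wt G_{1,l}\,d\wt\Lambda_l .
\]
The means of $\mathcal W^{\CEM}$ under the two laws differ by
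\[
\nu\theta\ell^d\omega_1\big\{1-\sfm\ell^\gamma+O(\iota^\gamma)+o(1)\big\}.
\]
By Lemma~\ref{l:U}, the statistic is asymptotically normal under both laws, with variance $2\nu\ell^d\omega_2(1+o(1))$. The Cauchy--Schwarz inequality and (F4) give $\omega_1^2/(2\omega_2)\le\omega_0/2\le J^{\LR}+\iota$. The upper limit of the standardized difference of the means is therefore at most
\[
c\,\ell^{d/2}\big\{(1-\sfm\ell^\gamma)_++O(\iota^\gamma)\big\}(J^{\LR}+\iota)^{1/2}.
\]
Let $\iota\downarrow0$ and use the definition of $\sfk^{\CEM}$. \qed

\section{Appendix}

We collect two standard facts and a limit theorem for sparse pairs.

First, let $\phi$ have supremum norm and total variation at most $C_0$ on $[0,\tau]$. Let $F$ be right-continuous and of finite variation, with $F(0)=0$. Then, for an absolute constant $C$,
\begin{equation}\label{e:bv}
\sup_t\Big|\int_{(0,t]}\phi\,dF\Big|\le CC_0\sup_t|F(t)| .
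\end{equation}
Indeed, $\phi$ is a difference of two nonnegative monotone functions, and each of these is a mixture of indicators of intervals.

Second, let $P_n$ and $P_n'$ be two sequences of laws. Suppose that the log likelihood ratio of one to the other converges to $N(-s^2/2,s^2)$ under the law in the denominator. Le Cam's lemmas and the Neyman--Pearson lemma \citep[Chapters 6 and 15]{vdv} give
\begin{equation}\label{e:NP}
\limsup_nE_{P_n}[\phi_n]\le\alpha\quad\Longrightarrow\quad\limsup_nE_{P_n'}[\phi_n]\le\Phi(s-z_\alpha).
\end{equation}

\begin{lemma}\label{l:U}
Assume $[A3]$ and $[R]$, and take $n_1'\sim n_1$ treated patients and $n_0'\sim n_0$ controls. Let $H_{ij}$ be a function of the data of $i$ and $j$, the same for all pairs but possibly depending on $n$. Suppose that $|H_{ij}|\le C1_{\{\|X^i-X^j\|\le Ch\}}$. Put $H=\sum_{i,j}H_{ij}$ and $s_n^2=n_0'n_1'E[H_{ij}^2]$. Then $\mathrm{Var}[H]=O(\nu)$. If also $s_n^2\ge\nu/C$, then
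\[
\frac{H-E[H]}{s_n}\to^dN(0,1),\qquad\frac{\sum_{i,j}H_{ij}^2}{s_n^2}\to^p1 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the $\sigma$-field of the treated sample. Since $f_0\le B$, we have $E[|H_{ij}|\mid\mathcal G]\le Ch^d$. Hence $E[H\mid\mathcal G]$ and $\sum_{i,j}E[H_{ij}^2\mid\mathcal G]$ both have variance at most $Cn_1(n_0h^d)^2=o(\nu)$.

Given $\mathcal G$, the variables $H_j=\sum_iH_{ij}$ are independent and identically distributed. We have
\[
\sum_j\sum_{i\ne i'}E|H_{ij}H_{i'j}|\le C\nu D_nn_1h^d=o(\nu),\qquad
\sum_jE[H_j\mid\mathcal G]^2\le C\nu n_1h^d=o(\nu).
\]
Thus $\mathrm{Var}[H\mid\mathcal G]-s_n^2$ is $o(\nu)$ in $L^1$. Since $s_n^2=O(\nu)$, this gives $\mathrm{Var}[H]=O(\nu)$.

Given $X^j$, the number of treated patients within distance $Ch$ is binomial with mean at most $CD_nn_1h^d\to0$. Its third moment is therefore at most a constant times its mean. So $\sum_jE|H_j|^3=O(\nu)$, which is $o(s_n^3)$ when $s_n^2\ge\nu/C$. Lyapunov's theorem, applied conditionally on $\mathcal G$, gives the normal limit. The last claim follows by applying the variance bound to $H_{ij}^2$.
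\end{proof}

\end{document}
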